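\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\newcommand{\T}{\top}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Projected Robust PCA with Learned Projections:\\ A Sharp Oracle Inequality for Every Linear Smoother}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected robust PCA recovers an image by combining low rank with a pair of smoothing matrices. We determine how much such a combination can gain. Applying a linear smoother $S$ to the rows and columns of a noisy $N\times N$ matrix gives the risk $\|\Theta-S\Theta S\|_F^2+\sigma^2(\tr S^2)^2$. When $\Theta$ has rank $r$, we show that a projected PCA with learned projections keeps the same bias and reduces the variance to $2r\sigma^2\tr S^2$, up to a factor $1+\delta$ and a remainder $O_\delta(\sigma^2r^2\log N)$. The inequality is non-asymptotic, holds for every smoother and every rank, and is attained in polynomial time. It needs no incoherence, eigengap or signal strength, and it extends to approximately low-rank matrices. A matching lower bound holds for every spectral shape of $S$, already at rank one. For images with missing pixels and symmetric outliers, the inequality persists for low-pass filters, with $\sigma^2$ replaced by the inverse of Huber's least Fisher information per pixel. One consequence is the exact asymptotic minimax risk for Sobolev images of smoothness at least two and polynomially growing rank.
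\end{abstract}

\section{Introduction}

Two assumptions underlie much of image recovery. The first is that the image matrix has low rank once a sparse set of outliers is removed. It leads to robust PCA \citep{candes,hsu}. Without outliers, the best singular value shrinker is known for fixed rank \citep{shabalin,gavish}, and so is the minimax risk of nuclear norm penalization \citep{donoho}.

The second assumption is smoothness. Here linear smoothers are the benchmark: their risk is an explicit sum of bias and variance, and the best of them is asymptotically minimax over a Sobolev ball \citep{pinsker}.

\citet{feng} asked how the two assumptions should be used together. Their projected robust PCA (PRPCA) fits $Z=PX_0Q^\T+Y_0+E$, where $P$ and $Q$ are interpolation matrices, $X_0$ has low rank, $Y_0$ is sparse and $E$ is noise. Their experiments show clear gains over robust PCA. Their theorem assumes that $P$ and $Q$ are correctly specified, and its bounds have the same order as those for robust PCA. It does not cover estimated smoothers, and missing pixels are left as an open direction.

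Other work answers parts of the question. \citet{koltchinskii} find the minimax rate for smooth low-rank kernels up to logarithms, and \citet{chhor} do so for densities. \citet{yang} analyze matrix completion with inexact side information, \citet{peng} study exact decomposition under a joint prior, and \citet{huang} propose a two-way regularized SVD. Exact risks are available for fixed rank and random factors with a known variance profile \citep{behne,guionnet,pak}, and for spectral denoisers adapted to heterogeneous singular vectors \citep{leeb}. We know of no result that says, with the correct leading constant, what low rank adds to a given smoother on an arbitrary image.

\subsection{This paper}

Let $Z=\Theta+\sigma W$, where $W$ has independent standard Gaussian entries. For a symmetric matrix $0\preceq S\preceq I$, the two-way smoother has risk
\[
\E\|SZS-\Theta\|_F^2=\|\Theta-S\Theta S\|_F^2+\sigma^2(\tr S^2)^2 .
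\]
Our main result (Theorem~\ref{thm:main}) gives a polynomial-time estimator such that, for every $\Theta$ of rank at most $r$, with high probability
\begin{equation}\label{eq:intro}
\|\wh\Theta-\Theta\|_F^2\le(1+\delta)\big\{\|\Theta-S\Theta S\|_F^2+2r\sigma^2\tr S^2\big\}+C_\delta\sigma^2r^2\log N .
\end{equation}
Thus low rank replaces the product of the row and column degrees of freedom by $r$ times their sum, at no cost in bias. The remainder is negligible when $r\log N\ll\tr S^2$. Up to the logarithm, this is the whole range in which the new variance is the smaller one.

The leading constant is the difficult part. Counting parameters suggests \eqref{eq:intro} when all singular values are very large and $S$ is a projection. A general $\Theta$ has components near the detection threshold, and these interact across the eigenspaces of $S$. There is no slack in this regime: for every spectral shape with $\|S\|<1$, the bound \eqref{eq:intro} matches a Bayes risk at a finite signal-to-noise ratio (Theorem~\ref{thm:lower}). We control the interaction by a new trace inequality for non-commuting matrices (Theorem~\ref{thm:trace}).

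Theorem~\ref{thm:robust} carries \eqref{eq:intro} over to images with outliers and missing pixels, and selects the rank and the smoother from the data. Corollary~\ref{cor:pinsker} deduces the exact minimax risk over Sobolev classes.

\subsection{Notations and Organizations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $j$-th singular value is $\sigma_j(\cdot)$. Projections are orthogonal, and $P^\perp=I-P$. Scalar functions act on symmetric matrices through their eigenvalues. Throughout,
\[
\cB_S(A)=\|A-SAS\|_F^2,\qquad f(t)=\frac{t^2}{1+t}.
\]
Section~\ref{sec:model} describes the models and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:main} states the results and outlines the proof. Section~\ref{sec:ex} gives two examples and Section~\ref{sec:end} concludes. All proofs are in Appendix~A.

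\section{Projected robust PCA with general smoothers}\label{sec:model}

\subsection{The data-independent smoother}

\begin{definition}
A smoother is a symmetric matrix $S\in\R^{N\times N}$ with $0\preceq S\preceq I$.
\end{definition}

Examples are the projection onto the range of an interpolation matrix, a smoothing spline, and a cosine filter with weights in $[0,1]$. If $S$ has eigenvalues $\lambda_i$, then in its eigenbasis $\cB_S(A)=\sum_{i,j}(1-\lambda_i\lambda_j)^2A_{ij}^2$.

\subsection{The data-dependent projections}

As in PRPCA, we fit a small low-rank matrix between a left and a right projection. Here the projections are learned, and $S$ only guides the search. We use two independent observations
\begin{equation}\label{eq:gauss}
Z=\Theta+\sigma W,\qquad Z'=\Theta+\sigma'W',
\end{equation}
with standard Gaussian $W,W'$. The first determines the projections and the second is used for the fit. The levels $\sigma,\sigma'>0$ need not be known.

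A single observation $Z_0$ with known noise level $\sigma_0$ reduces to \eqref{eq:gauss}. Draw a standard Gaussian matrix $W_0$ and put $Z=Z_0+\sigma_0\delta^{1/2}W_0$ and $Z'=Z_0-\sigma_0\delta^{-1/2}W_0$. These are independent, with $\sigma^2=(1+\delta)\sigma_0^2$ and $\sigma'^2=(1+1/\delta)\sigma_0^2$.

\subsection{Outliers and missing pixels}\label{sec:robust}

In the robust model $N$ is a power of two. Each pixel is observed independently with probability $p$, and an observed pixel has the value
\begin{equation}\label{eq:robust}
Z_{ij}=\Theta_{ij}+\xi_{ij},\qquad \xi_{ij}\ \text{i.i.d.}\ \sim(1-\rho)\cN(0,\sigma^2)+\rho\nu .
\end{equation}
The constants $p\in(0,1]$, $\rho\in(0,1)$ and $\sigma$ are known. The law $\nu$ is unknown and is only assumed symmetric. This includes the sparse-plus-Gaussian noise simulated by \citet{feng}.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $b$ by $2\phi(b)/b-2\Phi(-b)=\rho/(1-\rho)$, let $\psi$ be clipping to $[-b,b]$, and put
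\[
\mathcal I=\frac{(1-\rho)(2\Phi(b)-1)}{\sigma^2},\qquad \eps^2=\frac1{p\,\mathcal IN^2}.
\]
\citet{huber} showed, for $\sigma=1$, that the density $(1-\rho)\phi(0)\exp(-\int_0^z\psi)$ belongs to the class in \eqref{eq:robust}. Its Fisher information is $\mathcal I$, which also equals $(1-\rho)\int\psi^2\phi+\rho b^2$.

Let $\mathcal C_N$ be the orthogonal matrix whose $j$-th column is proportional to $\big(\cos\frac{\pi(j-1)(i-1/2)}N\big)_{i\le N}$. The cosine coefficients of the image are $\theta=\mathcal C_N^\T\Theta\,\mathcal C_N/N$. Thus $\|\wh\theta-\theta\|_F^2$ is the mean squared error per pixel.

\section{Computation with band-wise Krylov iteration}\label{sec:alg}

The constants $T,C_1,C_2$ below depend only on $\delta$. They are fixed in Section~\ref{sec:outline}.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1:} Projected PCA with learned projections
\smallskip\hrule\smallskip
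\noindent Given: $Z,Z'$, a smoother $S$, a rank $r$, an accuracy $\delta$, and $\ell\ge r\log N$.
\begin{enumerate}
\item \emph{Truncation.} Work in an eigenbasis of $S$, with eigenvalues in decreasing order. Keep the $M$ rows and columns whose eigenvalue is at least $\delta$; the output is zero elsewhere. If $M\le C_2\ell$, put $P_T=Q_T=I$ and go to Step 5.
\item \emph{Bands.} Cut the $M$ coordinates into $K$ consecutive bands of size $n=\lceil\delta^3M\rceil$, the last possibly shorter. Let $\Pi_k$ project onto band $k$, and let $s_k$ be the largest eigenvalue in it. Put
\[
\bar S=\sum_ks_k\Pi_k,\quad \kappa=\frac{\tr\bar S^2}n,\quad \Lambda=\frac{\bar S}{\sqrt\kappa},\quad \omega=\frac{\tr\Lambda}n,\quad H=(\Lambda^{-1}+\omega I)^{-1}.
\]
\item \emph{Initialization.} Let $B=H^{1/2}ZH^{1/2}$ and $q=\lceil C_1\ell/r\rceil$. Draw a standard Gaussian $\Omega\in\R^{M\times(4r+4)}$. Compute $\Omega,B\Omega,B^\T B\Omega,\dots,(BB^\T)^qB\Omega$, and the same sequence with $B^\T$ in place of $B$. Let $P_0=Q_0$ project onto the span of all $\Pi_kv$, where $v$ is any column computed here.
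\item \emph{Growth.} For $t=0,\dots,T-1$, define projections by
\[
\ran P_{t+1}=\ran P_t+\sum_k\Pi_kZ\ran Q_t,\qquad
\ran Q_{t+1}=\ran Q_t+\sum_k\Pi_kZ^\T\ran P_t .
\]
\item \emph{Fit.} Return a best rank-$r$ approximation $\wh\Theta$ of $P_TZ'Q_T$.
\end{enumerate}
\hrule\medskip

All $P_t$ and $Q_t$ commute with every $\Pi_k$. Since $K\le\lceil\delta^{-3}\rceil$, they have rank $O_\delta(\ell)$. The cost is one eigendecomposition, one SVD and $O_\delta(N^3)$ further operations, whatever the rank. The weights $H$ follow the Bethe Hessian idea of \citet{saade}; related spectral methods appear in \citet{pak}.

For the robust model we first apply Huber's location estimator locally. Its loss is the one obtained by minimizing the PRPCA criterion over the $\ell_1$-penalized sparse component. Local robust estimates were used to reduce regression to a Gaussian model by \citet{brown}.

\medskip\hrule\smallskip
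\noindent{\bf Algorithm 2:} Robust and adaptive version
\smallskip\hrule\smallskip
\noindent Given: the observed pixels, $\delta$, and a list $\mathcal F$ of at most $N^3$ filters $s\in[0,1]^N$ that vanish beyond $N_1=\lfloor\sqrt N/\log N\rfloor$.
\begin{enumerate}
\item Take powers of two $k\in[\log^2N,2\log^2N)$ and $N_0\in(\sqrt N/2,\sqrt N]$. Cut the image into cells of size $k\times k$. Divide each cell into three groups: all but its first two rows, its first row, and its second row.
\item In each group, compute the midpoint of the zero set of $t\mapsto\sum\psi((Z_{ij}-t)/\sigma)$, the sum running over observed pixels. Use $0$ if there are none.
\item For each of the three groups, average these values over an $N_0\times N_0$ grid of equal squares. Take the cosine coefficients of the resulting array, keep the leading $N_1\times N_1$ block, and add independent $\cN(0,\eps^2/\log N)$ noise. Call the results $Z,Z',Z''$.
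\item For every $s\in\mathcal F$ and $r\le N_1$, run Algorithm 1 with $S=\operatorname{diag}(s_1,\dots,s_{N_1})$ and $\ell=r\log^{12}N$. Keep the output closest to $Z''$ in Frobenius norm.
\item Divide its $(i,j)$ entry by $d_id_j$, where $d_1=1$ and $d_j=\frac{N_0\sin(\pi(j-1)/(2N_0))}{N\sin(\pi(j-1)/(2N))}$. Pad with zeros and project onto the Frobenius ball of radius $\log N$. Return the result $\wh\theta$.
\end{enumerate}
\hrule

\section{Main theoretical results}\label{sec:theorem}\label{sec:main}

\subsection{Technique preparations}

We use Gaussian concentration for Lipschitz functions without comment. We also use that a standard Gaussian $m_1\times m_2$ matrix has norm at most $\sqrt{m_1}+\sqrt{m_2}+t$ with probability at least $1-e^{-t^2/2}$ \citep{davidson}.

Algorithm 1 sees $Z$ only through matrix--vector products. The next lemma is the conditioning device of \citet{bolthausen} and \citet{bayati}; \citet{simchowitz} used such conditioning for arbitrary adaptive queries.

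\begin{lemma}\label{lem:cond}
Let $W$ have independent $\cN(0,1/n)$ entries. A procedure makes $d$ successive right queries $v\mapsto Wv$ or left queries $u\mapsto W^\T u$, each chosen from the earlier answers and an independent seed.
\begin{enumerate}
\item[(i)] Let $P,Q$ be projections determined by the seed and the answers, whose ranges contain all left and all right queries respectively. Given the seed and the answers, $P^\perp WQ^\perp$ has the law of $P^\perp\wt WQ^\perp$ for an independent copy $\wt W$.
\item[(ii)] On an enlarged probability space there are vectors $g_1,\dots,g_d\sim\cN(0,I/n)$, each independent of the past including its own query, with the following property. If query $j$ is a right query whose component orthogonal to the earlier right queries is $v_j$, then $Wv_j-|v_j|g_j$ lies in the span of the earlier left queries. The same holds with left and right exchanged.
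\end{enumerate}
\end{lemma}

\subsection{Main results}

Below, $C_0$ is an absolute constant and $C_\delta$ depends only on $\delta$.

\begin{theorem}[Oracle inequality]\label{thm:main}
Let $N\ge3$, $\delta\in(0,1/2)$, $r\ge1$ and $\ell\ge r\log N$, and let $S$ be any smoother. For every $\Theta\in\R^{N\times N}$ and every $A$ of rank at most $r$, the output of Algorithm 1 in model \eqref{eq:gauss} satisfies, with probability at least $1-e^{-\ell}$,
\[
\|\wh\Theta-\Theta\|_F^2\le(1+C_0\delta)\big\{\cB_S(A)+2r\sigma^2\tr S^2\big\}+C_\delta\|\Theta-A\|_F^2+C_\delta(\sigma^2+\sigma'^2)\,r\ell .
\]
\end{theorem}

Taking $A=\Theta$ gives \eqref{eq:intro}. The next theorem shows that the main term cannot be lowered, whatever the shape of the smoother.

\begin{theorem}[Optimality]\label{thm:lower}
Fix $s_1,\dots,s_K\in(0,1]$ and $\delta\in(0,1)$. Let $N=Kn$, and let $S$ have each $s_k$ as an eigenvalue $n$ times. For all large $n$ there is a prior on rank-one matrices, with $\E\,\cB_S(\Theta)\le3\sigma^2N$, under which every estimator based on $Z=\Theta+\sigma W$ satisfies
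\[
\E\|\wh\Theta-\Theta\|_F^2\ge\E\,\cB_S(\Theta)+(2-\delta)\sigma^2\tr S^2 .
\]
\end{theorem}

\begin{theorem}[Outliers and missing pixels]\label{thm:robust}
Fix $\delta\in(0,1/2)$ and $L>0$ in model \eqref{eq:robust}. For all sufficiently large $N$, every symmetric $\nu$, every $r\ge1$, and every $\theta$ with $\rank\theta\le r$ and $\sum_{i,j}(i^2+j^2)\theta_{ij}^2\le L^2$, Algorithm 2 satisfies
\[
\E\|\wh\theta-\theta\|_F^2\le(1+C_0\delta)\min_{s\in\mathcal F}\Big\{\sum_{i,j}(1-s_is_j)^2\theta_{ij}^2+2r\eps^2\sum_is_i^2\Big\}+r^2\eps^2\log^{15}N .
\]
\end{theorem}

Let $\mathcal W(r,\beta,L)$ be the set of $\theta$ with $\rank\theta\le r$ and $\sum_{i,j}(i^2+j^2)^\beta\theta_{ij}^2\le L^2$.

\begin{corollary}\label{cor:pinsker}
Fix $\beta\ge2$, $L>0$ and $a<1/(\beta+1)$. Uniformly in $1\le r\le N^a$,
\[
\inf_{\wh\theta}\ \sup_{\nu,\ \theta\in\mathcal W(r,\beta,L)}\E\|\wh\theta-\theta\|_F^2=(1+o(1))\big\{(2\beta+1)L^2\big\}^{\frac1{2\beta+1}}\Big(\frac\beta{\beta+1}\cdot\frac{2r}{p\,\mathcal IN^2}\Big)^{\frac{2\beta}{2\beta+1}}.
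\]
Algorithm 2 attains this risk within a factor $1+C_0\delta+o(1)$ without knowing $r,\beta,L$ or $\nu$.
\end{corollary}

The right side is Pinsker's risk for $2r$ curves of one variable. The exponent $1/(\beta+1)$ is the natural limit: at $r\asymp N^{1/(\beta+1)}$ the rate is already that of smoothness alone.

\subsection{Outline of proof}\label{sec:outline}

Suppose $M>C_2\ell$, and restrict all matrices to the retained coordinates. Algorithm 1 is scale equivariant, so we may take $\sigma^2=1/n$. We then write $Z=\Theta+W$, with $W$ as in Lemma~\ref{lem:cond}.

In the proof of Theorem~\ref{thm:main}, the constants $C,c>0$ depend only on $\delta$ and not on the following parameters, which are chosen in this order: a small $\zeta$, a much smaller $\eta$, then $T=\lceil1/\eta\rceil$, a large $C_1$, and a much larger $C_2$. In particular, $\ell/n$ and the number of queries divided by $n$ are as small as we wish. ``With high probability'' means with failure probability at most $e^{-\ell}/10$. The main case is that of a deterministic decomposition
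\begin{equation}\label{eq:dec}
\Theta=\Theta_1+\Xi,\qquad\rank\Theta_1\le2r,\qquad\|\Xi\|\le\eta .
\end{equation}

First, whatever the initialization misses is at most about the size of the detection threshold of $\bar S$.

\begin{proposition}[Initialization]\label{prop:init}
With high probability, $\|W\|\le C$ and
\begin{equation}\label{eq:power}
\|P_0^\perp B\|\vee\|BQ_0^\perp\|\le(1+\eta)\sigma_{2r+1}(B).
\end{equation}
Under \eqref{eq:dec}, also with high probability,
\begin{equation}\label{eq:init}
\|P_0^\perp\Theta_1\|\vee\|\Theta_1Q_0^\perp\|\le C,\qquad\|\bar S^{1/2}P_0^\perp\Theta_1Q_0^\perp\bar S^{1/2}\|^2\le\kappa+1 .
\end{equation}
\end{proposition}

Second, each growth step does as well as the best linear filter in every band.

\begin{proposition}[Growth]\label{prop:grow}
Assume \eqref{eq:dec}, and let $O_k$ project onto the column space of $\Pi_k\Theta_1$. With high probability there is a matrix $G$ such that, for all $k$ and $t<T$,
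\begin{equation}\label{eq:G}
\Pi_k(\Theta_1+G)\ran Q_t\subseteq\ran P_{t+1},\qquad\|\Pi_kG\|\le1+2\eta,\qquad\|O_kG\|\le2\eta .
\end{equation}
On this event, if $Y$ has orthonormal columns in $\ran Q_t$ and $U=\Theta_1Y$, then
\begin{equation}\label{eq:grow}
\sum_kf(U^\T\Pi_kU)\preceq U^\T P_{t+1}U+C\eta I .
\end{equation}
The same statements hold with rows and columns exchanged.
\end{proposition}

Third, at some step the projections have nearly stopped gaining signal, and \eqref{eq:grow} becomes the hypothesis of the next theorem. Put $\bar\kappa=\sum_ks_k^2\ge\kappa$ and
\[
\Gamma(A)=\|A\|_F^2-\cB_{\bar S}(A)=\sum_{k,l}(2s_ks_l-s_k^2s_l^2)\|\Pi_kA\Pi_l\|_F^2 .
\]

\begin{theorem}[Trace inequality]\label{thm:trace}
Let $U,V\in\R^{M\times m}$, let $D\succeq\gamma I_m$ with $0<\gamma\le1$, and let $\Delta\succeq0$. If
\[
\sum_kf(U^\T\Pi_kU)\preceq D^2+\Delta\quad\text{and}\quad\sum_kf(V^\T\Pi_kV)\preceq D^2+\Delta,
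\]
then, with $C$ depending only on $K$,
\[
\Gamma(UD^{-1}V^\T)\le\tr D^2+2m\bar\kappa+C\gamma^{-4}(1+\|\Delta\|)\tr\Delta .
\]
\end{theorem}

Theorem~\ref{thm:trace} charges $2\bar\kappa$ to each component that the projections have found. The threshold bound in \eqref{eq:init} charges about the same to each component that they have missed.

\section{Two examples}\label{sec:ex}

\emph{No smoothness.} Let $S=sI$, and let $\Theta$ have rank one with singular value $\lambda$. The main term of Theorem~\ref{thm:main} is $\lambda^2(1-s^2)^2+2N\sigma^2s^2$. Its minimum over $s$ is $\lambda^2$ if $\lambda^2\le N\sigma^2$, and $2N\sigma^2-N^2\sigma^4/\lambda^2$ otherwise. This is exactly the risk of the optimal shrinker of \citet{gavish}, including its phase transition.

\emph{Interpolation.} Let $S$ project onto the range of an $N\times n$ interpolation matrix of \citet{feng}, and let their model hold without outliers, with $r\log N\ll n$. Theorem~\ref{thm:main} gives $(2+O(\delta))rn\sigma^2$. With orthonormalized $P$ and $Q$, the nuclear norm fit is soft thresholding of the core, whose worst-case risk under the best tuning is about $6rn\sigma^2$ \citep{donoho}. If the model is misspecified, the theorem adds only the approximation error. It therefore quantifies when double interpolation, which halves $n$, is worth its bias.

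\section{Conclusions and future work}\label{sec:end}

Learned projections keep the bias of any two-way smoother and reduce its variance from $\sigma^2(\tr S^2)^2$ to $2r\sigma^2\tr S^2$. For low-pass filters, symmetric outliers and missing pixels change only the noise level.

Several questions remain. The constants $C_\delta$ from our proof are very large, and we have not tested the algorithms numerically. The trace inequality uses the same smoother on both sides, so the sharp form for two different smoothers is not settled here. Corollary~\ref{cor:pinsker} makes no claim for $\beta<2$, and Theorem~\ref{thm:robust} does not cover asymmetric or adversarially placed outliers.

\appendix
\section*{Appendix A.}

We prove Lemma~\ref{lem:cond}, Propositions~\ref{prop:init} and~\ref{prop:grow} and Theorem~\ref{thm:trace} first. Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:robust} and Corollary~\ref{cor:pinsker} follow.

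\medskip\noindent{\bf Proof of Lemma~\ref{lem:cond}.}
We show by induction that, given the past, the compression of $W$ to the orthogonal complements of the earlier left and right queries has independent $\cN(0,1/n)$ entries. Consider a right query with $v_j\ne0$. The part of $Wv_j/|v_j|$ orthogonal to the earlier left queries is one column of this compression. Adding an independent Gaussian vector in the span of those queries gives $g_j$. The rest of the answer is determined by the past, and the other columns are independent of $g_j$. If $v_j=0$, draw $g_j$ independently. Left queries are symmetric. \qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:init}.}
Since $\delta^2\le\kappa\le K$, the eigenvalues of $\Lambda$ and $H$ lie in $[c,C]$. Since $M\le Kn$, we have $\|W\|\le C$ with high probability.

\emph{Power iteration.} Let $\Omega_1$ hold the coordinates of $\Omega$ along the leading $2r$ right singular vectors of $B$. Theorems 9.1 and 9.2 of \citet{halko} give
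\[
\|P_0^\perp B\|\le(1+\|\Omega\|\|\Omega_1^+\|)^{1/(2q+1)}\sigma_{2r+1}(B).
\]
Their Proposition 10.4 gives $\PP(\|\Omega_1^+\|>3t)\le t^{-(2r+4)}$ for $t\ge1$. Take $t=e^{2\ell/r}$. The logarithm of the bracket is then at most $C(\ell/r+\log N)\le C\ell/r$. This and the same argument for $B^\T$ prove \eqref{eq:power} when $C_1$ is large.

\emph{The noise edge.} The norm $\|H^{1/2}WH^{1/2}\|$ is the supremum of $x^\T Wy$ over $x^\T H^{-1}x=y^\T H^{-1}y=1$. Let $g,h\sim\cN(0,I/n)$ and $z\sim\cN(0,1/n)$ be independent. The processes $x^\T Wy+|x||y|z$ and $|y|g^\T x+|x|h^\T y$ have equal variances. The covariance of the first exceeds that of the second by
\[
(|x||x'|-x^\T x')(|y||y'|-y^\T y')/n\ge0 .
\]
Moreover $2|y|g^\T x\le x^\T\Lambda^{-1}x+|y|^2g^\T\Lambda g$, and similarly for $h$. Jensen's and Slepian's inequalities therefore give
\[
\E\|H^{1/2}WH^{1/2}\|\le1+C\,\E|g^\T\Lambda g-\omega|\le1+C/\sqrt n .
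\]
Under \eqref{eq:dec}, it follows that $\sigma_{2r+1}(B)\le1+C\eta$ with high probability. As $H$ commutes with $P_0$ and $Q_0$, \eqref{eq:power} now yields the first bound in \eqref{eq:init}, and also
\begin{equation}\label{eq:edge}
\|H^{1/2}P_0^\perp(\Theta_1+W)Q_0^\perp H^{1/2}\|\le1+C\eta .
\end{equation}

\emph{A missed component would violate \eqref{eq:edge}.} Condition on the initialization and work in the space $\ran P_0^\perp$. By Lemma~\ref{lem:cond}(i), $W$ is a fresh Gaussian matrix there. Put $\wt\Theta=P_0^\perp\Theta_1Q_0^\perp$. Suppose that $\|\wt\Theta\|\le C$ but that the second bound in \eqref{eq:init} fails. Then $\lambda=\|\Lambda^{1/2}\wt\Theta\Lambda^{1/2}\|$ satisfies $\lambda^2\ge1+1/K$. Let $u,v$ be corresponding unit singular vectors, and put $x_0=\Lambda^{1/2}u$ and $y_0=\Lambda^{1/2}v$.

Fix an integer $J$. For $t<J$, let $x_{t+1}$ be $\Lambda$ times the component of $Wy_t$ orthogonal to $x_0,\dots,x_t$. Define $y_{t+1}$ from $W^\T x_t$ in the same way. Write $o(1)$ for terms that tend to zero in probability as $\ell/n\to0$, uniformly in the conditioning. On our subspace, $\tr\Lambda/n=\omega+o(1)$ and $\tr\Lambda^2/n=1+o(1)$. Lemma~\ref{lem:cond}(ii) and induction on $t$ give
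\[
x_{t+1}=|y_t|\Lambda g_t+o(1),\qquad y_{t+1}=|x_t|\Lambda h_t+o(1),
\]
with fresh Gaussian vectors $g_t,h_t$. The induction continues because these formulas make each new query almost orthogonal to the earlier ones. Consequently:
\begin{itemize}
\item $x_s^\T x_t$ and $x_s^\T\Lambda^{-1}x_t$ are $o(1)$ for $s\ne t$, and $\wt\Theta^\T x_t=o(1)$ for $t\ge1$;
\item $|x_{t+1}|^2=|y_t|^2+o(1)$ and $x_{t+1}^\T\Lambda^{-1}x_{t+1}=\omega|y_t|^2+o(1)$;
\item $x_t^\T Wy_t=o(1)$, and $x_s^\T Wy_t=x_s^\T\Lambda^{-1}x_{t+1}+o(1)$ for $s>t$.
\end{itemize}
The symmetric statements hold for the $y_t$. Put $w=|x_0|^2+|y_0|^2$, $\alpha_t=1-t/J$, $x=\sum_{t<J}\alpha_tx_t$ and $y=\sum_{t<J}\alpha_ty_t$. Then
\begin{align*}
2x^\T(\wt\Theta+W)y&=2\lambda+2\omega w\sum_{t<J}\alpha_t\alpha_{t+1}+o(1),\\
x^\T H^{-1}x+y^\T H^{-1}y&=2+\omega w\sum_{t<J}(\alpha_t^2+\alpha_{t+1}^2)+o(1).
\end{align*}
The difference is $2(\lambda-1)-\omega w/J+o(1)$. For $J$ large in terms of $\delta$, the norm in \eqref{eq:edge} is thus at least $1+2c$ with conditional probability at least $1/2$. By concentration it exceeds $1+c$ with high probability. For small $\eta$ this contradicts \eqref{eq:edge}. \qed

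\medskip\noindent{\bf Proof of Proposition~\ref{prop:grow}.}
Apply Lemma~\ref{lem:cond}(ii) to all queries of Algorithm 1. In round $t$ we query a basis of $\ran Q_t$ and then a basis of $\ran P_t$. Put $G=\Xi+\sum_jg_jv_j^\T/|v_j|$, summing over right queries with $v_j\ne0$. For $y\in\ran Q_t$, the vector $Zy-(\Theta_1+G)y$ is a combination of earlier left queries, so it lies in $\ran P_t$. This proves the inclusion in \eqref{eq:G}. The two norm bounds hold because $\Pi_k[g_1,\dots,g_d]$ and $O_k[g_1,\dots,g_d]$ are Gaussian matrices with at most $n$ and $2r$ rows, and $d/n$ is small.

Let $\tau=U^\T\Pi_kU$, let $z$ be a unit vector, and put $y=Y\tau(I+\tau)^{-1}z$. The vector $u=\Pi_kU(I+\tau)^{-1}z$ lies in $\ran O_k$, and $|u|,|y|\le1$. Subtracting $\Pi_k(\Theta_1+G)y\in\ran P_{t+1}$ from $\Pi_kUz$ gives
\[
|P_{t+1}^\perp\Pi_kUz|^2\le|u-\Pi_kGy|^2\le|u|^2+|y|^2+C\eta=z^\T\tau(I+\tau)^{-1}z+C\eta .
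\]
Since $\tau-\tau(I+\tau)^{-1}=f(\tau)$, summing over $k$ proves \eqref{eq:grow}. \qed

\medskip
The next lemma is the core of Theorem~\ref{thm:trace}.

\begin{lemma}\label{lem:two}
Let $t,t'$ be positive definite $m\times m$ matrices with $(I+t)^{-1},(I+t')^{-1}\succeq\mu I$, where $\mu\ge0$. Put $F=f(t)+f(t')$. Then
\[
\tr[(t+t')^2F^{-1}]+\mu^2\tr[(t-t')^2F^{-1}]\le\tr(2I+t+t').
\]
\end{lemma}
\begin{proof}
For any $m\times m$ matrix $X$,
\[
\|(I+t)^{-1/2}(I+t-tX)\|_F^2=\tr(I+t)-2\tr(tX)+\tr(X^\T f(t)X).
\]
Add the same identity for $t'$ and minimize over $X$. With $F_0=t^2+t'^2$, and after replacing $X$ by $I+X$, this gives
\begin{align*}
\tr(2I+t+t')-\tr[(t+t')^2F^{-1}]&\ge\mu\min_X\big\{\|I-tX\|_F^2+\|I-t'X\|_F^2\big\}\\
&=\mu\big\{2m-\tr[(t+t')^2F_0^{-1}]\big\}=\mu\tr[(t-t')^2F_0^{-1}].
\end{align*}
The last step uses $(t+t')^2+(t-t')^2=2F_0$. Finally $F\succeq\mu F_0$, so $F_0^{-1}\succeq\mu F^{-1}$.
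\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:trace}.}
Put $\tau_k=U^\T\Pi_kU$ and $\tau'_k=V^\T\Pi_kV$. On symmetric matrices define the inner product $[X,X']=\tr(XD^{-1}X'D^{-1})$, and write $[X]^2=[X,X]$. It is nonnegative when $X,X'\succeq0$, and $[D^2,X]=\tr X$. The identity
\[
2ss'-s^2s'^2=(2s-s^2)(2s'-s'^2)-2(s-s^2)(s'-s'^2)
\]
shows that $\Gamma=\Gamma(UD^{-1}V^\T)$ equals
\begin{equation}\label{eq:Gamma}
\Big[\sum_k(2s_k-s_k^2)\tau_k,\sum_k(2s_k-s_k^2)\tau'_k\Big]-2\Big[\sum_k(s_k-s_k^2)\tau_k,\sum_k(s_k-s_k^2)\tau'_k\Big].
\end{equation}
We may assume $\tau_k,\tau'_k\succ0$: add $\epsilon I$ to each, add $K\epsilon I$ to $\Delta$, and let $\epsilon\to0$.

\emph{Clipping.} Fix a band, and write $s=s_k$ and $\mu=1-s$. Let $t=\min(\tau_k,s/\mu)$ and $t'=\min(\tau'_k,s/\mu)$, with no clipping if $s=1$. Then $t,t'$ satisfy the hypothesis of Lemma~\ref{lem:two}. Define
\[
X_k=st-f(t),\qquad Y_k=s\mu t,\qquad G_k=X_k+Y_k,
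\]
and define $X'_k,Y'_k,G'_k$ from $t'$. For scalars $z\ge0$,
\[
(2s-s^2)z-f(z)=s^2-\frac{(s-\mu z)^2}{1+z},
\]
which is largest at $z=s/\mu$. Hence $(2s-s^2)\tau_k\preceq f(\tau_k)+G_k$. Also $0\preceq X_k,Y_k\preceq G_k\preceq I$ and $Y_k\preceq(s-s^2)\tau_k$.

Let $X,Y,G$ and their primed versions denote the sums over $k$. By \eqref{eq:Gamma} and the hypothesis,
\begin{align}
\Gamma&\le[D^2+\Delta+G,\,D^2+\Delta+G']-2[Y,Y']\notag\\
&\le\tr D^2+\tr(G+G')+[G,G']-2[Y,Y']+C\gamma^{-2}(1+\|\Delta\|)\tr\Delta .\label{eq:Gamma2}
\end{align}

\emph{The interaction term.} We have $[G,G']\le\frac14[G+G']^2\le\frac12[X+X']^2+\frac12[Y+Y']^2$. Therefore
\begin{equation}\label{eq:polar}
[G,G']-2[Y,Y']\le\tfrac12[X+X']^2+\tfrac12[Y-Y']^2 .
\end{equation}
Let $F_k=f(t)+f(t')$ in band $k$, so that $\sum_kF_k\preceq2(D^2+\Delta)$. For symmetric $R_k$ with $\|R_k\|\le2$ and $R=\sum_kR_k$,
\begin{align*}
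[R]^2\le\tr(R^2D^{-2})&\le\tr\big(R^2(D^2+\Delta)^{-1}\big)+C\gamma^{-4}\tr\Delta\\
&\le2\sum_k\tr(R_k^2F_k^{-1})+C\gamma^{-4}\tr\Delta .
\end{align*}
The first step is Cauchy--Schwarz. The second uses $0\preceq D^{-2}-(D^2+\Delta)^{-1}\preceq D^{-2}\Delta D^{-2}$. The third holds because $\tr(R^2F^{-1})=\max_A\{2\tr(RA)-\tr(A^\T FA)\}$ is subadditive in $(R,F)$.

Apply this to both terms in \eqref{eq:polar}. Since $X_k+X'_k=s(t+t')-F_k$ and $Y_k-Y'_k=s\mu(t-t')$, band $k$ contributes
\[
s^2\tr[(t+t')^2F_k^{-1}]+s^2\mu^2\tr[(t-t')^2F_k^{-1}]-2s\tr(t+t')+\tr F_k .
\]
By Lemma~\ref{lem:two} this is at most
\[
s^2\tr(2I+t+t')-2s\tr(t+t')+\tr F_k=2ms^2-\tr(G_k+G'_k).
\]
Summing over $k$ and substituting in \eqref{eq:Gamma2} finishes the proof. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:main}.}

\emph{Step 1: reduction.} Every discarded entry has weight at least $(1-\delta)^2$ in $\cB_S$, so estimating it by zero is within the claimed bound. On the retained coordinates, compare $\wh\Theta$ with the rank-$r$ matrix $P_TAQ_T$ as an approximation of $P_TZ'Q_T$. This gives
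\[
\|\wh\Theta-\Theta\|_F\le\|A-P_TAQ_T\|_F+3\|\Theta-A\|_F+\sqrt{8r}\,\sigma'\|P_TW'Q_T\| .
\]
With high probability $\|P_TW'Q_T\|^2\le C_\delta\ell$. This settles the case $M\le C_2\ell$.

Otherwise, $M\le\delta^{-2}\tr S^2$ gives $n\le\delta\tr S^2+1$. Since $s_{k+1}$ is at most every eigenvalue in band $k$, we have $n\bar\kappa\le n+\tr S^2$. Thus $n(\bar\kappa+2)\le(1+3\delta)\tr S^2+3$. Replacing $S$ by $\bar S$ does not increase the bias. In the scale $\sigma^2=1/n$ it remains to prove
\begin{equation}\label{eq:goal}
\|A-P_TAQ_T\|_F^2\le(1+\delta)^3\{\cB_{\bar S}(A)+2r(\bar\kappa+2)\}+C_\delta\xi,\qquad\xi=\|\Theta-A\|_F^2 .
\end{equation}

Suppose first that $\xi>\delta\eta^2r$. By \eqref{eq:power}, $\|P_0^\perp Z\|\le C\sigma_{2r+1}(Z)\le C(1+\sqrt{\xi/r})$. Restricting to the row space of $A$ gives
\[
\|P_0^\perp A\|_F\le\sqrt r(\|P_0^\perp Z\|+\|W\|)+\sqrt\xi\le C_\delta\sqrt\xi .
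\]
The same holds for $AQ_0^\perp$, and \eqref{eq:goal} follows.

Now suppose that $\xi\le\delta\eta^2r$. At most $\delta r$ singular values of $\Theta-A$ exceed $\eta$. Adding these components to $A$ gives \eqref{eq:dec}, with $r_1=\rank\Theta_1\le(1+\delta)r$ and $\|\Theta_1-A\|_F^2\le\eta^2r$. From here on the argument is deterministic, on the events of Propositions~\ref{prop:init} and~\ref{prop:grow}. We write $\Theta$ for $\Theta_1$.

\emph{Step 2: a nearly stationary step.} By \eqref{eq:init}, $\|P_0^\perp\Theta\|_F^2+\|\Theta Q_0^\perp\|_F^2\le Cr$. So for some $t<T$ the projections $P=P_t$, $P^+=P_{t+1}$, $Q=Q_t$, $Q^+=Q_{t+1}$ satisfy
\begin{equation}\label{eq:stat}
\|(P^+-P)\Theta\|_F^2+\|\Theta(Q^+-Q)\|_F^2\le C\eta r .
\end{equation}
The bounds \eqref{eq:init} remain valid with $P,Q$ in place of $P_0,Q_0$.

Let $q_j$ be the nonzero singular values of $P\Theta Q$. For each $j$, the sum of $2^iq_j$ over all $i\ge0$ with $2^iq_j<1$ is at most $2$. Hence there is $\gamma=2^{-i}$ with $0\le i\le4/\zeta$ and
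\begin{equation}\label{eq:gap}
\sum_{j:\,q_j<\gamma}q_j\le\zeta\gamma r .
\end{equation}
Since $\gamma\ge2^{-4/\zeta}$ and $\eta$ is chosen after $\zeta$, every term below that carries a positive power of $\eta$ can be absorbed.

Let $D$ be the diagonal matrix of the $m$ values $q_j\ge\gamma$, and let $X,Y$ hold the corresponding left and right singular vectors. Put
\[
U=\Theta Y=XD+\wt U,\qquad V=\Theta^\T X=YD+\wt V,\qquad\Theta_a=UD^{-1}V^\T,\qquad\Theta_b=\Theta-\Theta_a .
\]
Here $\wt U=P^\perp U$ and $\wt V=Q^\perp V$ have norm at most $C$. We have $\Theta_b=\Theta(I-YD^{-1}V^\T)$, and the second factor has norm at most $C/\gamma$. The matrix $\Theta_b$ vanishes on $\ker\Theta\oplus\ran Y$, so $\rank\Theta_b\le r_1-m$. Write
\[
\wt\Theta_a=P^\perp\Theta_aQ^\perp=\wt UD^{-1}\wt V^\T,\qquad\wt\Theta_b=P^\perp\Theta_bQ^\perp .
\]

\emph{Step 3: the part that was found.} We have $U^\T PU=V^\T QV=D^2$. By \eqref{eq:grow}, Theorem~\ref{thm:trace} applies with $\Delta=U^\T(P^+-P)U+V^\T(Q^+-Q)V+C\eta I$. Here $\|\Delta\|\le C$, and $\tr\Delta\le C\eta r$ by \eqref{eq:stat}. Thus
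\begin{equation}\label{eq:found}
\Gamma(\Theta_a)\le\tr D^2+2m\bar\kappa+\zeta r .
\end{equation}

\emph{Step 4: the two parts are nearly orthogonal.} Apply \eqref{eq:grow} to a single unit vector $y\in\ran Q$, and use $z\le f(z)+\sqrt{f(z)}$. With $w(y)=|(P^+-P)\Theta y|^2+C\eta$, this gives
\begin{equation}\label{eq:one}
|P^\perp\Theta y|^2\le\sqrt K\,|P\Theta y|+w(y)+\sqrt{Kw(y)} .
\end{equation}
Over any orthonormal family of at most $2r$ vectors, the last two terms sum to at most $C\sqrt\eta\,r$.

We have $\Theta_bQ=\Theta(Q-YY^\T)$. Its row space contains the right singular vectors of $P\Theta Q$ with $q_j<\gamma$. Complete these to an orthonormal basis of that row space; the added vectors satisfy $P\Theta y=0$. Summing \eqref{eq:one} over this basis and using \eqref{eq:gap} bounds $\Theta_bQ$. Summing \eqref{eq:one} over the columns of $Y$ with weights $q_j^{-2}$ bounds $\wt UD^{-1}$. Together with the symmetric statements,
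\begin{equation}\label{eq:small}
\|\Theta_bQ\|_F^2+\|P\Theta_b\|_F^2\le C\zeta\gamma r,\qquad\|\wt UD^{-1}\|_F^2+\|\wt VD^{-1}\|_F^2\le Cr/\gamma .
\end{equation}
By the factorization of $\Theta_b$, \eqref{eq:stat} and \eqref{eq:init}, it follows that $\|P^+\Theta_b\|_F^2\le C\zeta\gamma r$ and $\|\Theta_b\|_F\le C\sqrt r/\gamma$.

By \eqref{eq:G}, the matrix $\Pi_k(\wt U+GY)$ has its columns in $\ran P^+$ and has norm at most $C$. The columns of $\Pi_k\Theta_b$ lie in $\ran O_k$. Therefore
\[
\|\Theta_b^\T\Pi_k\wt U\|_F\le\|(P^+\Theta_b)^\T\Pi_k(\wt U+GY)\|_F+2\eta\|\Theta_b\|_F\le C\sqrt{\zeta\gamma r}.
\]
Combining this with the bound on $\wt VD^{-1}$ in \eqref{eq:small}, we obtain for all $k,l$
\begin{equation}\label{eq:cross}
|\langle\wt\Theta_b,\Pi_k\Theta_a\Pi_l\rangle|=|\langle\wt\Theta_b,\Pi_k\wt\Theta_a\Pi_l\rangle|=|\tr(\Theta_b^\T\Pi_k\wt UD^{-1}\wt V^\T\Pi_l)|\le C\sqrt\zeta\,r .
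\end{equation}

\emph{Step 5: the part that was missed.} Put $R_a=\bar S^{1/2}\wt\Theta_a\bar S^{1/2}$ and $R_b=\bar S^{1/2}\wt\Theta_b\bar S^{1/2}$. By \eqref{eq:init}, $\|R_a+R_b\|^2\le\bar\kappa+1$. By \eqref{eq:cross} and the rank bound,
\[
\|R_b\|_F^2\le\langle R_b,R_a+R_b\rangle+C\sqrt\zeta\,r\le\sqrt{(r_1-m)(\bar\kappa+1)}\,\|R_b\|_F+C\sqrt\zeta\,r .
\]
Hence
\begin{equation}\label{eq:missed}
\Gamma(\wt\Theta_b)\le2\|R_b\|_F^2\le2(r_1-m)(\bar\kappa+1)+C\sqrt\zeta\,r .
\end{equation}

\emph{Step 6: conclusion.} Let $\Theta'=\Theta_a+\wt\Theta_b$. Then $P\Theta'Q=XDY^\T$. By \eqref{eq:found}, \eqref{eq:cross} and \eqref{eq:missed},
\[
\|\Theta'-P\Theta'Q\|_F^2=\cB_{\bar S}(\Theta')+\Gamma(\Theta')-\tr D^2\le\cB_{\bar S}(\Theta')+2r_1(\bar\kappa+1)+C\sqrt\zeta\,r .
\]
By \eqref{eq:small}, $\|A-\Theta'\|_F^2\le C\zeta r$. Both the left side and $\cB_{\bar S}$ are squares of seminorms dominated by $\|\cdot\|_F$. Replacing $\Theta'$ by $A$ therefore costs a factor $1+\delta$ and an additive $C\zeta r$ on each side. Enlarging $P,Q$ to $P_T,Q_T$ can only decrease the left side. For small $\zeta$ this proves \eqref{eq:goal}. \qed

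\medskip\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
Take $\sigma=1$ and $S$ diagonal. Let $\Theta=n^{-1/2}uv^\T$, where the entries of $u$ and $v$ are independent, with law $\cN(0,a_k)$ in the $k$-th group of $n$ coordinates. We use Theorem 3 of \citet{behne}, with $2K$ Gaussian groups. It states that the Bayes risk is at least $n\{\sum_{k,l}a_ka_l(1-q_kq'_l)-o(1)\}$ for any maximizer $(q,q')\in[0,1)^{2K}$ of
\[
\sum_k\{q_k+\log(1-q_k)+q'_k+\log(1-q'_k)\}+yy',\qquad y=\sum_ka_kq_k,\quad y'=\sum_ka_kq'_k .
\]
At a maximizer, $y=F(y')$ and $y'=F(y)$, where $F(y)=\sum_ka_k^2y/(1+a_ky)$. The function $F$ is increasing and $F(y)/y$ is strictly decreasing. So $y=y'$, and this value is either $0$ or the unique positive fixed point of $F$.

For $c\in(0,1)$ put $\tau_k=cs_k/(1-cs_k)$, $R=\sum_kf(\tau_k)$ and $a_k=\tau_k/\sqrt R$. Then $F(\sqrt R)=\sqrt R$, so the Bayes risk is at least $n\{(\sum_ka_k)^2-R-o(1)\}$. With $\bar\kappa=\sum_ks_k^2$, direct calculation gives
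\[
\sum_ks_k\tau_k=\frac Rc,\qquad R_2:=\sum_ks_k^2\tau_k=\frac R{c^2}-\bar\kappa,\qquad\frac{\E\,\cB_S(\Theta)}n=\Big(\sum_ka_k\Big)^2-\frac{2R}{c^2}+\frac{R_2^2}R .
\]
The Bayes risk therefore exceeds $\E\,\cB_S(\Theta)$ by at least $n\{2\bar\kappa-(R_2-R)^2/R-o(1)\}$, where
\[
R_2-R=c\sum_k\frac{s_k^2(s_k-c)}{1-cs_k}.
\]
If $\max_ks_k<1$, this sum vanishes for some $c\in[\min_ks_k,\max_ks_k]$. If $\max_ks_k=1$, it is bounded by $K$ in absolute value, while $R\to\infty$ as $c\uparrow1$. In both cases we can make $(R_2-R)^2/R\le\delta\bar\kappa/2$, which proves the inequality.

Finally put $z=\sum_k\tau_k-R=\sum_kcs_k$, so that $z\le K$ and $z^2\le KR$. Then $\E\,\cB_S(\Theta)/n\le(\sum_ka_k)^2-R=2z+z^2/R\le3K$. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:robust}.}
Take $\sigma=1$. Constants may now depend on $\delta,p,\rho,L$, but not on $\nu$.

\emph{Local estimates.} Consider a group of $m\ge k$ pixels, and let $\zeta$ be its Huber estimate computed from the noise alone. Then $\zeta$ is symmetric. With observation indicators $o_i$,
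\[
\PP(\zeta>t)\le\PP\Big(\sum_io_i\psi(\xi_i-t)\ge0\Big).
\]
The summands are bounded, and for $0\le t\le1$ their variance is bounded below. By symmetry $\int\psi(z-t)\,d\nu(z)\le0$, so their mean is at most $-ct$. As $t\to0$, the mean is at most $-(p\mathcal I-o(1))t$ and the second moment is at most $p\mathcal I+o(1)$, by the two formulas for $\mathcal I$.

Hoeffding's inequality gives $\PP(\sqrt m\,\zeta>u)\le e^{-cu^2}$ for $u\le\sqrt m$. For fixed $u$, the Berry--Esseen theorem gives $\PP(\sqrt m\,\zeta>u)\le\Phi(-u\sqrt{p\mathcal I})+o(1)$. By dominated convergence,
\[
m\,\E[\zeta^2;|\zeta|\le1]\le\frac{1+o(1)}{p\mathcal I}.
\]
Outside an event of probability $CN^2e^{-ck}$, every group contains an observed pixel and has $|\zeta|\le1$.

The Huber estimate is monotone and translation equivariant. So the estimate computed from the data differs from (cell mean of $\Theta$) $+\,\zeta$ by at most the oscillation of $\Theta$ on the cell. The cosine basis diagonalizes the grid Laplacian, so the squared differences of adjacent pixels sum to at most $\pi^2L^2$. The squared oscillations therefore sum to at most $2k\pi^2L^2$.

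\emph{Gaussian coupling.} Each square of the $N_0\times N_0$ grid contains $J=(N/(kN_0))^2$ cells. By \citet{sakhanenko}, a sum of $J$ independent centered variables bounded by $1$ can be coupled with a Gaussian of the same variance so that their difference $\Delta_0$ satisfies $\E e^{c|\Delta_0|}\le1+J$. Apply this to the variables $\zeta1\{|\zeta|\le1\}$ in every square and group.

Let $\theta^\circ$ be the leading $N_1\times N_1$ cosine coefficients of the array of square means of $\Theta$. With probability at least $1-N^{-10}$, each of the three matrices, before the extra noise is added, equals $\theta^\circ$ plus Gaussian white noise plus an error $\Delta$ with
\[
\|\Delta\|_F^2\le C(k^3+k^4\log^2N)/N^2\le C\eps^2\log^{10}N .
\]
The three white noises are independent. Including the extra noise, their variances are at most $(1+o(1))\eps^2$, $Ck\eps^2$ and $Ck\eps^2$.

Call the model with $\Delta=0$ ideal. Conditionally on everything except the extra noise, the actual law is a Gaussian shift of the ideal one. By Cauchy--Schwarz for the likelihood ratio and Jensen's inequality, an event of ideal probability $\pi_0$ has actual probability at most
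\begin{equation}\label{eq:shift}
N^{-10}+\exp(C\log^{11}N)\sqrt{\pi_0}.
\end{equation}

\emph{The ideal model.} Averaging over intervals of length $N/N_0$ maps the $j$-th cosine to $d_j$ times the $j$-th cosine of the coarse grid. Hence $\theta^\circ=R\theta R^\T$, where $R=[D_0,R_0]$ has orthonormal rows and $D_0=\operatorname{diag}(d_1,\dots,d_{N_1})$. Since $N_1/N_0\to0$, we have $(1-o(1))I\preceq D_0\preceq I$ and thus $\|R_0\|=o(1)$. Let $\theta_1$ be the leading block of $\theta$, padded with zeros when needed. Then
\begin{equation}\label{eq:alias}
\rank\theta^\circ\le r,\qquad\|\theta^\circ-D_0\theta_1D_0\|_F\le o(1)\|\theta-\theta_1\|_F,\qquad\cB_S(D_0\theta_1D_0)\le\cB_S(\theta_1).
\end{equation}
Apply Theorem~\ref{thm:main} with $A=\theta^\circ$ to the best filter and the rank $r\wedge N_1$. Its remainder is at most $Cr^2\eps^2\log^{14}N$.

The candidates are independent of $Z''$. With probability at least $1-\exp(-\log^{12}N)$, the noise of $Z''$ has inner product at most $z=C\eps\log^7N$ with every normalized difference of two candidates. Let $e_1$ be the distance from $\theta^\circ$ of the selected candidate, and $e_2$ that of any other. Then $e_1^2-e_2^2\le2z(e_1+e_2)$, so $e_1\le e_2+2z$.

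The term $\|\theta-\theta_1\|_F^2$ is part of the bias of every filter in $\mathcal F$. So \eqref{eq:alias} gives the claimed bound on the loss, with remainder $Cr^2\eps^2\log^{14}N$, outside an event of ideal probability $2\exp(-\log^{12}N)$. By \eqref{eq:shift} this event has actual probability at most $2N^{-10}$. The final projection does not increase the loss and bounds it by $4\log^2N$. Taking expectations finishes the proof. \qed

\medskip\noindent{\bf Proof of Corollary~\ref{cor:pinsker}.}
Define $m$ by
\[
2r\eps^2m^{2\beta+1}\frac{\beta}{(\beta+1)(2\beta+1)}=L^2 .
\]
The claimed risk equals $R_*=2r\eps^2m\beta/(\beta+1)\asymp m^{-2\beta}$. Moreover $m\le CN^{2/5}$, and $r/m$ tends to zero polynomially in $N$.

\emph{Upper bound.} Let $\mathcal F$ consist of the filters $s_i=(1-(i/m')^{\beta'})_+$, with integers $m'\le N_1$ and $\beta'\in\{2+j/N:0\le j\le N^2\}$. Take $m'=\lceil m\rceil$ and the smallest $\beta'\ge\beta$. Since $\beta'\ge2$,
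\[
1-s_is_j\le1\wedge\{(i/m)^{\beta'}+(j/m)^{\beta'}\}\le\{(i^2+j^2)/m^2\}^{\beta/2}.
\]
So the bias is at most $L^2m^{-2\beta}$. Also $\sum_is_i^2\sim2\beta^2m/((\beta+1)(2\beta+1))$. The two main terms in Theorem~\ref{thm:robust} add up to $(1+o(1))R_*$, and the remainder is $o(R_*)$. Now let $\delta\to0$.

\emph{Lower bound.} Let the noise have Huber's density, and fix a small $\eta>0$. Let $X,Y\in\R^{N\times r}$ have independent entries. In a row $i$ with $\eta m\le i<m$ they have law $\cN(0,\eps^2\tau_i)$, where $\tau_i=(1-\eta)((m/i)^\beta-1)$. All other entries are zero. Let $F$ consist of the first $r$ columns of $I_N$, and put
\[
\theta=\lambda(F+X/\lambda)(F+Y/\lambda)^\T=\lambda FF^\T+XF^\T+FY^\T+XY^\T/\lambda,\qquad\lambda^2=\eps^2m(m/r)^\beta .
\]
This matrix has rank at most $r$. For large $N$ the four terms have disjoint supports. The first and last contribute $O((r/m)^\beta)$ in expectation to the Sobolev sum. By Chebyshev's inequality the middle two contribute at most $(1-\eta)L^2+o_\PP(1)$. Hence $\theta\in\mathcal W(r,\beta,L)$ with probability tending to one.

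For $\eta m\le i<m$ and $k\le r$ we have $\theta_{ik}=X_{ik}$. Given all other entries of $X$ and $Y$, the Fisher information about $X_{ik}$ is $\eps^{-2}(1+|Y_{\cdot k}|^2/\lambda^2)$, whose mean is $\eps^{-2}(1+o(1))$. The van Trees inequality \citep{gill} bounds the Bayes risk below by the reciprocal of the sum of the Fisher and prior informations. With Jensen's inequality, the risk for $X_{ik}$ is at least $(1-o(1))\eps^2\tau_i/(1+\tau_i)$. The same holds for $Y_{ik}$. Summing gives a Bayes risk of at least $(1-O(\eta)-o(1))R_*$ for $(X,Y)$.

When $\theta\in\mathcal W(r,\beta,L)$, the pair $(X,Y)$ lies in the ball of radius $L(\eta m)^{-\beta}$, so we may project the estimator onto that ball. Since $\E(\|X\|_F^2+\|Y\|_F^2)^2=O(R_*^2)$, Cauchy--Schwarz shows that the event $\theta\notin\mathcal W(r,\beta,L)$ contributes $o(R_*)$ to the Bayes risk. Letting $\eta\to0$ completes the proof. \qed

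\end{document}
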